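# The price of an unknown angular function in directional ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ANOVA problem for a fixed number of rotationally symmetric samples on a sphere of fixed dimension, assuming only that the angular functions are monotone. Suppose that a displacement $\delta$ of the location produces a squared Hellinger distance of at least $1/N$. A test tuned to the true angular functions detects it with about $N$ observations. We show that, when these functions are unknown, the minimax sample size is $N\min(N^{1/5},\delta^{-1/3})$, up to a factor of order at most $\log^2N$. For $\delta\le N^{-3/5}$ it lies between constant multiples of $N^{6/5}$ and $N^{6/5}\log N$. If the square roots of the densities have at most $K$ convex or concave pieces in the angle, the factor multiplying $N$ becomes $\min(K^{1/2},N^{1/5},\delta^{-1/3})$. A single test, valid at every sample size, attains all the upper bounds. The argument extends to Euclidean data. There it identifies $6/5$ as the exact exponent for adaptive estimation of the centre of a symmetric unimodal density.

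## 1. Introduction

Directions are recorded in many earth sciences, and they often come in several samples that need to be compared. A palaeomagnetist, for instance, wants to know whether rocks from $m$ sites were magnetized along the same direction. In the usual model, sample $i$ has a density $x\mapsto f_i(x'\theta_i)$ on the unit sphere $\mathcal S^{k-1}$, with an increasing *angular function* $f_i$. The hypothesis of interest is $\mathcal H_0:\theta_1=\dots=\theta_m$; see Watson (1983) and Mardia and Jupp (2000).

Ley, Swan and Verdebout (2012) constructed rank-based tests that are asymptotically valid under all regular angular functions and asymptotically optimal at one $m$-tuple, chosen by the user. Hallin, Liu and Verdebout (2024) gave distribution-free tests of the stronger hypothesis that the $m$ distributions coincide. Paindaveine and Verdebout (2017, 2020) studied one-sample location problems under low and high concentration. These results do not say how much power is lost because the user does not know which angular functions to choose.

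For a fixed smooth symmetric density, the classical answer is that nothing is lost in the limit (Stein 1956, Stone 1975). Finite-sample versions on the real line are due to Gupta, Lee and Price (2023) and Kao, Xu and Zhang (2024). The work closest to ours is that of Compton and Valiant (2025), who take Le Cam's two-point bound as the benchmark. They show that it is nearly attainable for a known unimodal density, and for an unknown mixture of a few symmetric log-concave densities with a common centre. They also show that it is not nearly attainable for an unknown symmetric unimodal density. As far as we know, the size of this loss has not been determined, on the line or in any other space.

This paper determines it. Let $N$ be the two-point benchmark for detecting an angle $\delta$. With $k$, $m$ and the error probabilities fixed, we prove that the minimax sample size over monotone angular functions with $K\ge 3$ convex or concave pieces is
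$$
N\,\min\big(K^{1/2},\,N^{1/5},\,\delta^{-1/3}\big),
$$
up to a factor of order at most $\log^2N$. The value $K=\infty$, meaning monotonicity alone, is allowed. In the worst case, $n$ observations with unknown angular functions are thus worth about $n^{5/6}$ observations with known ones.

Our test uses one half of each sample to find, at a coarse resolution, the rings on which the density drops. It uses the other half to pool the evidence that all these rings carry about a much finer displacement. The lower bound comes from staircase densities whose steps are moved at random. Comparing counts in mirror-image sets, and using random step densities as hard instances, are ideas found in Compton and Valiant (2025). Locating a parameter by pairwise tests goes back to Le Cam and Birgé (see Birgé 2006). What is new is the pooling across two resolutions, the multiscale inequality that quantifies it, and a lower bound that matches it.

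Section 2 describes the model, and Section 3 constructs the tests. Section 4 contains the main result. Section 5 treats linear data. Proofs are collected in an appendix.

## 2. Rotational symmetry and sample sizes

Fix $k\ge2$, $m\ge2$ and $\alpha\in(0,1/3]$, and put $d=k-1$. All constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $k$, $m$ and $\alpha$. We write $\sigma$ for the uniform probability measure on $\mathcal S^{k-1}$, $\angle(x,y)=\arccos x'y$, and $B(\theta,r)=\{x:\angle(x,\theta)\le r\}$.

**Assumption A.** The $m$ samples are independent. Sample $i$ consists of $n$ i.i.d. observations with density $f_i(x'\theta_i)$ with respect to $\sigma$, where $f_i:[-1,1]\to[0,\infty]$ is nondecreasing.

Let $\mathcal F_\infty$ be the class of all such angular functions. They may jump, vanish or be unbounded. The *profile* of $f$ is $\varphi(r)=\sqrt{f(\cos r)}$. We write $f\in\mathcal F_K$ if $K-1$ or fewer points cut $(0,\pi)$ into open intervals on each of which $\varphi$ is convex or concave. The Fisher–von Mises–Langevin (FvML) laws, the linear laws and the uniform laws on caps all belong to $\mathcal F_2$.

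The squared Hellinger distance produced by a displacement $\delta$ is
$$
h_f(\delta)=\int\Big(\sqrt{f(x'\theta)}-\sqrt{f(x'\theta^*)}\Big)^2d\sigma(x),\qquad \angle(\theta,\theta^*)=\delta .
$$
For $N\ge3$, $\delta\in(0,\pi]$ and $K\in\{3,4,\dots,\infty\}$, the alternative $\mathcal H_1(N,\delta,K)$ states that, for some $i\ne j$,
$$
\angle(\theta_i,\theta_j)\ge\delta,\qquad f_i,f_j\in\mathcal F_K,\qquad \min\big(h_{f_i}(\delta),h_{f_j}(\delta)\big)\ge 1/N .
$$
Let $n^*(N,\delta,K)$ be the smallest $n$ for which some test has level $\alpha$ under all of $\mathcal H_0$ and power at least $1-\alpha$ under all of $\mathcal H_1(N,\delta,K)$.

The number $N$ is the natural benchmark. If $h_{f_2}(\delta)=1/N$, moving $\theta_2$ by $\delta$ changes the law of the data by at most $\sqrt{n/N}$ in total variation. So $n\gtrsim N$ is necessary even when the angular functions are known.

## 3. Cap-based tests

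A *mesh* is a number $\rho=\pi/M$ with $M\in\{2,4,8,\dots\}$. It cuts the sphere into the rings $R_j=B(\theta,j\rho)\setminus B(\theta,(j-1)\rho)$, $1\le j\le M$, of measures $V_j=V_j(\rho)$. For the law $P$ with density $f(x'\theta)$, put
$$
q_j=P(R_j),\qquad g_j=\sqrt{q_j/V_j},\qquad e_j=V_j(g_j-g_{j+1})^2\quad(j<M),\qquad e_M=0 .
$$
The sequence $g_j$ is nonincreasing, and $e_j=e_j(\rho)$ measures how visible the drop between two consecutive rings is. We have $\sqrt{e_j}=\sqrt{q_j}-\gamma_j\sqrt{q_{j+1}}$, where $\gamma_j=\sqrt{V_j/V_{j+1}}$.

Let $\tilde\gamma_j$ equal $\gamma_j(\rho)$ if $\rho\ge n^{-2}$, and its limit as $\rho\to0$ otherwise. Set
$$
a=2+\sup_{j,\rho}\gamma_j(\rho),\qquad \tau^2=\frac{C_0\log n}{n},\qquad t=4a\tau,
$$
where $C_0$ is a sufficiently large constant.

We first build a confidence region from one sample. Let $\hat P$ and $\tilde P$ be the empirical measures of two disjoint subsamples of size $\lfloor n/2\rfloor$. Consider a mesh $\varepsilon$, a factor $b\in\{1,2,4,\dots\}$ such that $b\le n$ and $\rho=b\varepsilon$ is a mesh, and two directions $\theta,\theta^*$ at angle $3\varepsilon/2$. With $M=\pi/\rho$, let
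$$
\mathcal I(\varepsilon,b)=\{1,\dots,M-1\}\ \text{ if }b=1,\qquad \mathcal I(\varepsilon,b)=\{2,\dots,M-2\}\ \text{ if }b>1 .
$$

1. For the rings of mesh $\rho$ about $\theta$, compute $\hat D_j=\hat P(R_j)^{1/2}-\tilde\gamma_j\hat P(R_{j+1})^{1/2}$. Put $w_j=\hat D_j/\hat P(R_j)^{1/2}$ if $j\in\mathcal I(\varepsilon,b)$, $j\le n$ and $\hat D_j\ge3a\tau$. Otherwise put $w_j=0$.

2. With $\chi_l=\mathbf 1_{B(\theta,l\varepsilon)}-\mathbf 1_{B(\theta^*,l\varepsilon)}$, form the score
$$
\psi=\frac14\sum_j w_j\sum_{(j-1)b<l<(j+1)b}\chi_l . \tag{1}
$$

3. Call the pair $(\theta,\theta^*)$ *significant* if, for some $b$,
$$
\tilde P\psi>\tau(\tilde P\psi^2)^{1/2}+\tau^2 . \tag{2}
$$

The region $\mathcal C$ is the intersection of the hemispheres $\{x:x'\theta>x'\theta^*\}$ over all significant pairs, at all meshes. For $n<32$ we take the whole sphere. The test $\phi^{(n)}$ rejects $\mathcal H_0$ when the regions of the $m$ samples have no common point. It does not depend on $N$, $\delta$, $K$ or the angular functions.

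**Proposition 3.1.** *Under Assumption A, the region of each sample contains its location with probability at least $1-\alpha/(2m)$. Hence $\phi^{(n)}$ has level $\alpha$ for every $n$.*

The size of the region is governed by the drops that are large enough to be seen, through the quantity
$$
E(\varepsilon,b)=\sum_{j\in\mathcal I(\varepsilon,b)}e_j(b\varepsilon)\,\mathbf 1\{e_j(b\varepsilon)\ge t^2\}.
$$

**Proposition 3.2.** *There is a constant $A\ge1$ with the following property. Let a sample satisfy Assumption A with location $\theta$, and suppose that $E(\varepsilon,b)\ge Ab^2t^2$ for some meshes $\varepsilon\le b\varepsilon$. Then $\theta\in\mathcal C\subset B(\theta,3\varepsilon/4)$ with probability at least $1-\alpha/m$.*

A user who knows the angular functions can skip the first step. The next result confirms that $N$ is the right benchmark for such a user. It is a spherical counterpart of the known-shape result of Compton and Valiant (2025).

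**Proposition 3.3.** *Given $f_1,\dots,f_m\in\mathcal F_\infty$, $N$, $\delta$ and $n\ge CN\log^2N$, there is a test of level $\alpha$ under all of $\mathcal H_0$ whose power is at least $1-\alpha$ at every member of $\mathcal H_1(N,\delta,\infty)$ with these angular functions.*

## 4. The price of adaptation

Write $\Lambda=\min(K^{1/2},N^{1/5},\delta^{-1/3})$.

**Theorem 4.1.** *Let Assumption A hold. There are constants $c,C>0$, depending only on $k$, $m$ and $\alpha$, such that the following statements hold for all $N\ge3$, $\delta\in(0,\pi]$ and $3\le K\le\infty$.*

*(i) If $n\ge CN(\Lambda+\log N)\log N$, then $\phi^{(n)}$ has power at least $1-\alpha$ under all of $\mathcal H_1(N,\delta,K)$.*

*(ii) If $n\le cN\Lambda$, then no test of level $\alpha$ has this property.*

*(iii) For $K=\infty$, statement (ii) remains true when both hypotheses are restricted to positive, strictly increasing, infinitely differentiable angular functions.*

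*In particular,*
$$
cN\Lambda\le n^*(N,\delta,K)\le CN(\Lambda+\log N)\log N .
$$

Table 1 lists the resulting regimes.

**Table 1.** Necessary and sufficient sample size, up to logarithmic factors in $N$.

| Angular functions | Sample size |
|---|---|
| known | $N$ |
| unknown, with a bounded number of pieces | $N$ |
| unknown, with $K\le\min(N^{2/5},\delta^{-2/3})$ pieces | $NK^{1/2}$ |
| only monotone, $\delta\ge N^{-3/5}$ | $N\delta^{-1/3}$ |
| only monotone, $\delta\le N^{-3/5}$ | $N^{6/5}$ |

**Remark 1.** The exponent has a simple informal explanation. Suppose that the density has $K$ steps, each of which the data locate to within $r$. If the radii of the steps are known, their precisions add up, and the centre is located to within $r/K$. If the radii are unknown, each step gives an ordinary noisy measurement of the centre, and averaging gives only $r/\sqrt K$. At most about $n^{1/3}$ steps of a monotone density are visible in $n$ observations. The loss is therefore at most $n^{1/6}$, and $n=Nn^{1/6}$ gives $n=N^{6/5}$.

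**Remark 2.** The angular functions in (iii) have finite Fisher information and satisfy the assumptions of Ley, Swan and Verdebout (2012). The loss thus occurs within their model, and no data-driven choice of rank scores can remove it.

**Remark 3.** We do not know whether the logarithmic factors in (i) are needed. We have not optimized the constants or the computation of $\phi^{(n)}$, whose purpose is to establish what is attainable.

## 5. Linear data

Now let the observations lie in $\mathbb R^d$, $d\ge1$, with Lebesgue densities $\varphi_i^2(|x-\theta_i|)$, where $\varphi_i$ is nonincreasing. Define $h$, $\mathcal F_K$ and $n^*$ with Euclidean distances, and put $\Lambda_0=\min(K^{1/2},N^{1/5})$.

**Proposition 5.1.** *For all $N\ge3$, $\delta>0$ and $3\le K\le\infty$,*
$$
cN\Lambda_0\le n^*(N,\delta,K)\le CN(\Lambda_0+\log N)\log N .
$$
*The same bounds hold for the size of a single sample needed to estimate $\theta$ with error less than $\delta/2$ and probability at least $1-\alpha$, uniformly over the densities in $\mathcal F_K$ with $h(\delta)\ge1/N$. One estimator attains the upper bound for all $N$, $\delta$ and $K$.*

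For $d=1$ and $K=\infty$, this is the symmetric unimodal problem of Compton and Valiant (2025). With $n$ observations one can always reach the two-point accuracy that corresponds to a sample of size $c(n/\log n)^{5/6}$, and the exponent $5/6$ cannot be increased.

## Appendix

### Rings

The angle between $\theta$ and a uniform point has a density proportional to $\sin^{d-1}r$. Therefore
$$
V_j\asymp\rho^d\min(j,M+1-j)^{d-1},\qquad V_1+\dots+V_j\asymp(j\rho)^d . \tag{3}
$$
In particular, neighbouring rings have comparable measures, $a$ is finite, and $q_{j+1}\lesssim q_j$.

Monotonicity gives $g_j^2(V_1+\dots+V_j)\le1$, so $g_j^2\lesssim(j\rho)^{-d}$. It follows that
$$
e_j\le q_j\lesssim 1/j,\qquad \sum_{J\le j<2J}\sqrt{e_j}\lesssim(\rho^dJ^{d-1})^{1/2}g_J\lesssim J^{-1/2}. \tag{4}
$$
The number of $j\in[J,2J)$ with $e_j\ge t^2$ is thus $\lesssim\min(J,J^{-1/2}/t)$. Summing over dyadic $J$ gives, for $t\le1$ and every mesh,
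$$
\#\{j:e_j\ge t^2\}\lesssim t^{-2/3},\qquad \sum_{j>n}e_j\lesssim 1/n . \tag{5}
$$

Write the score (1) as $\psi=\sum_lc_l\chi_l$. Each $l$ occurs for at most two values of $j$, and $0\le w_j\le1$, so $0\le c_l\le1/2$. Since $\angle(\theta,\theta^*)<2\varepsilon$, at most two of the $\chi_l$ are nonzero at any point. Hence
$$
|\psi|\le1,\qquad \psi^2\le2\sum_lc_l^2\chi_l^2 . \tag{6}
$$

### Validity

**Lemma A.1.** *For $n\ge 32$ and $C_0$ large enough, with probability at least $1-\alpha/(2m)$, all the scores (1) satisfy*
$$
|\tilde P\psi-P\psi|\le\tau(\tilde P\psi^2)^{1/2}+\tau^2,\qquad \tilde P\psi^2\le2P\psi^2+3\tau^2 . \tag{7}
$$

*Proof.* We use two known results.

* A family of $s$ polynomials of degree at most $D$ in $v$ variables takes at most $(CsD)^v$ sign patterns, zeros included (Warren 1968; Pollack and Roy 1993).
* Let a class of $[0,1]$-valued functions have at most $G$ distinct restrictions to any $2\nu$ points, where $\nu\ge16$, and put $L=\log(10G/\beta)$. For $\nu$ i.i.d. observations, with probability at least $1-\beta$, every $u$ in the class satisfies $Pu-\tilde Pu\le(18\,\widehat{\operatorname{Var}}(u)L/\nu)^{1/2}+15L/(\nu-1)$. Here $\widehat{\operatorname{Var}}$ is the sample variance (Maurer and Pontil 2009, Theorem 6).

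Condition on the first subsample, and fix any $2\lfloor n/2\rfloor$ further points. For $l\varepsilon\le\pi$, the condition $x\in B(\theta,l\varepsilon)$ reads $x'\theta\ge T_l(\cos\varepsilon)$, where $T_l$ is a Chebyshev polynomial. Only indices $l\le n(n+1)$ are used. The memberships of all these points, and of the first subsample, in all the relevant caps are thus determined by the signs of $O(n^3)$ polynomials of degree $O(n^2)$ in $(\theta,\theta^*,\cos\varepsilon)$.

Given these memberships, the values of $\psi$ depend only on $b$, on $(\tilde\gamma_j)_{j\le n}$ and on $\mathcal I\cap[1,n]$. There are $O(\log^2n)$ possibilities for these, since for a given $b$ all meshes $\rho<n^{-2}$ give the same ones. Hence $G\le n^C$.

Apply the second result to the classes $(1\pm\psi)/2$ and $1-\psi^2$. This gives the first inequality in (7), and also $\tilde P\psi^2-P\psi^2\le\tau(\tilde P\psi^2)^{1/2}+\tau^2$, which implies the second. ∎

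**Proof of Proposition 3.1.** Let $\theta_0$ be the true location, and suppose that $\theta_0'\theta\le\theta_0'\theta^*$. Let $S$ be the reflection exchanging $\theta$ and $\theta^*$, so that $\psi\circ S=-\psi$. On the hemisphere $\{x'\theta>x'\theta^*\}$ we have $\psi\ge0$ and $f(x'\theta_0)\le f((Sx)'\theta_0)$. Hence $P\psi\le0$, and (2) cannot hold on the event (7). On that event, therefore, $\theta_0\in\mathcal C$. ∎

### The size of the region

**Lemma A.2.** *Let $\theta$ be the true location. Suppose that the weights $w_j\in[0,1]$ are within a factor $3$ of $\sqrt{e_j/q_j}$ on a set $\mathcal J\subset\mathcal I(\varepsilon,b)$, and vanish elsewhere. Put $E=\sum_{j\in\mathcal J}e_j(b\varepsilon)$. Then, for every $\theta^*$ at angle $3\varepsilon/2$ from $\theta$,*
$$
P\psi\gtrsim E/b,\qquad P\psi^2\lesssim b\,P\psi .
$$
*Consequently, (7) implies (2) whenever $E\ge Cb^2\tau^2$.*

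*Proof.* A superscript $\varepsilon$ marks quantities at the fine mesh; the others refer to the mesh $b\varepsilon$. Put $B_l=B(\theta,l\varepsilon)$ and $B_l^*=B(\theta^*,l\varepsilon)$, where $1\le l<\pi/\varepsilon$.

Take a point of $R_l^\varepsilon$ at angle $r$ from $\theta$, in the direction opposite to $\theta^*$. Its angle from $\theta^*$ is
$$
\min(r+3\varepsilon/2,\ 2\pi-r-3\varepsilon/2)\ge(l+\tfrac12)\varepsilon .
$$
A point of $R^\varepsilon_{l+1}$ in the direction of $\theta^*$ is at angle $|r-3\varepsilon/2|\le(l-\frac12)\varepsilon$ from $\theta^*$. Turning the direction by at most $1/4$ radian amounts to moving $\theta^*$ by at most $3\varepsilon/8$. So $B_l\setminus B_l^*$ contains a sector of $R_l^\varepsilon$ of fixed opening, and $B_l^*\setminus B_l$ contains such a sector of $R^\varepsilon_{l+1}$. For $d=1$, a sector is one of the two halves of a ring.

Let $p$ be the density and $p_l=f(\cos l\varepsilon)$. The two set differences have the same measure, so
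$$
P\chi_l=\int_{B_l\setminus B_l^*}(p-p_l)\,d\sigma+\int_{B_l^*\setminus B_l}(p_l-p)\,d\sigma\gtrsim V_l^\varepsilon\big((g_l^\varepsilon)^2-(g_{l+1}^\varepsilon)^2\big).
$$
The inequality holds because both integrands are nonnegative and may be restricted to the sectors.

For $j\in\mathcal I(\varepsilon,b)$ and $(j-1)b<l<(j+1)b$, (3) gives $V_l^\varepsilon\asymp V_j/b$. Telescoping and monotonicity yield
$$
\sum_{(j-1)b<l<(j+1)b}P\chi_l\gtrsim\frac{V_j}{b}(g_j^2-g_{j+1}^2)\ge\frac{\sqrt{q_je_j}}{b}.
$$
Multiplying by $w_j$ and summing proves $P\psi\gtrsim E/b$.

Next, $P\chi_l^2=P\chi_l+2P(B_l^*\setminus B_l)$. The last set lies in the fine rings $l+1$ and $l+2$, so its probability is $\lesssim q_l^\varepsilon$. By (6),
$$
P\psi^2\lesssim P\psi+\sum_jw_j^2(q_j+q_{j+1})\lesssim P\psi+E\lesssim b\,P\psi .
$$

Under (7), inequality (2) holds as soon as $P\psi>2\tau(2P\psi^2+3\tau^2)^{1/2}+2\tau^2$. This is the case when $P\psi$ exceeds a large multiple of $b\tau^2$, and hence when $E\ge Cb^2\tau^2$. ∎

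**Proof of Proposition 3.2.** Since $E(\varepsilon,b)\le\sum_jq_j=1$, the hypothesis gives $bt\le1$. For $C_0$ large, this forces $n\ge32$ and $b\le n$.

A binomial proportion based on $\nu$ trials satisfies $\Pr(|\sqrt{\hat q}-\sqrt q|\ge x)\le2e^{-\nu x^2}$ (Okamoto 1958). Apply this to the rings of mesh $b\varepsilon$ about the true location. With probability at least $1-\alpha/(2m)$,
$$
|\hat P(R_j)^{1/2}-q_j^{1/2}|\le\tau\qquad\text{for all }j\le n+1 .
$$
For $j\le n$ we also have $|\tilde\gamma_j-\gamma_j|\lesssim n^{-2}$, because $\sin r=r(1+O(r^2))$. Hence $|\hat D_j-\sqrt{e_j}|\le a\tau$.

Every $j$ with $w_j>0$ then has $\sqrt{q_j}\ge\sqrt{e_j}\ge2a\tau$, so $w_j$ is within a factor $3$ of $\sqrt{e_j/q_j}$. Conversely, every $j\in\mathcal I(\varepsilon,b)$ with $e_j\ge t^2$ satisfies $j\le n$ by (4), and has $w_j>0$.

For $A$ large, Lemmas A.1 and A.2 now show that $(\theta,\theta^*)$ is significant for every $\theta^*$ at angle $3\varepsilon/2$ from $\theta$. If $\angle(x,\theta)\ge3\varepsilon/4$, choose $\theta^*$ in the direction of $x$. Then $x$ is at least as close to $\theta^*$ as to $\theta$, so $x\notin\mathcal C$. Finally, $\theta\in\mathcal C$ on the event (7). ∎

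### Two deterministic inequalities

**Lemma A.3.** *Let $0<u\le1/2$, and suppose that $e_j(\rho)\le u^2$ for all $j$ and all meshes $\rho\le\varepsilon$. Then, for $\delta\le4\varepsilon$,*
$$
h_f(\delta)\lesssim\sum_le_l(\varepsilon)+u^2\log(1/u).
$$

*Proof.* The triangle inequality along a geodesic gives $h_f(\delta)\le16h_f(\delta/4)$, so we may assume that $\delta\le\varepsilon$. Let $\bar g$ equal $g_l(\varepsilon)$ on the $l$th ring. Moving the centre by $\delta$ changes the ring index of any point by at most one. It therefore changes $\bar g$ by $\lesssim\sum_le_l$ in squared $L^2$ norm. It remains to bound $\int(\sqrt p-\bar g)^2d\sigma$.

On a ring other than the first or the last, $g_{l+1}\le\sqrt p\le g_{l-1}$. These rings contribute $\lesssim\sum_le_l$.

For the first ring, put $\varepsilon_i=2^{-i}\varepsilon$, $y_i=g_1(\varepsilon_i)$ and $v_i=V_1(\varepsilon_i)\asymp2^{-id}v_0$. Since $y_i$ lies between $g_2(\varepsilon_{i+1})$ and $g_1(\varepsilon_{i+1})$, we have $|y_{i+1}-y_i|\lesssim u/\sqrt{v_i}$. Summing a geometric series gives
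$$
|y_i-y_0|\lesssim u/\sqrt{v_i}.
$$
On $B(\theta,\varepsilon_i)\setminus B(\theta,\varepsilon_{i+1})$, the function $\sqrt p$ lies between $g_3(\varepsilon_{i+1})$ and $y_{i+1}$. Hence $|\sqrt p-y_0|\lesssim u/\sqrt{v_i}$ there, and this shell contributes $\lesssim u^2$.

Use this bound for $i<I=\lceil2\log_2(1/u)\rceil$. Since $v_0y_0^2\le1$, the remaining cap contributes at most
$$
2v_I(y_I^2+y_0^2)\lesssim u^2+v_Iy_0^2\lesssim u^2+2^{-Id}\lesssim u^2 .
$$
The last ring is treated in the same way, counting rings from $-\theta$. ∎

The next lemma is the source of the three exponents.

**Lemma A.4.** *Let $f\in\mathcal F_K$ and $t\le1/2$. Suppose that $E(\varepsilon,b)<Ab^2t^2$ for a given mesh $\varepsilon$ and every $b$. Then*
$$
\sum_le_l(\varepsilon)\lesssim t^2\Big(\min\big(K^{1/2},t^{-1/3},\varepsilon^{-1/3}\big)+\log(1/t)\Big).
$$

*Proof.* Put $M=\pi/\varepsilon$, and consider the dyadic blocks $I(b,j)=\{(j-1)b+1,\dots,jb\}$ of $\{1,\dots,M\}$. A block of size $1$ is called *quiet* if $e_j(\varepsilon)<t^2$. A block of size $b>1$ is called quiet if
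$$
4\le j\le M/b-4\qquad\text{and}\qquad e_i(b\varepsilon)<t^2\ \text{ for }|i-j|\le2 .
$$
The indices that belong to no quiet block contribute at most $E(\varepsilon,1)<At^2$. The other indices are partitioned by the maximal quiet blocks.

*Counting blocks.* Let $H_b$ be the number of $i\in\mathcal I(\varepsilon,b)$ with $e_i(b\varepsilon)\ge t^2$, and put $H_M=0$. By hypothesis $H_b\le Ab^2$, and by (5) $H_b\lesssim t^{-2/3}$. At most $5H_b+7$ blocks of size $b>1$ fail to be quiet. The parent of a maximal quiet block is not quiet. So the number $n_b$ of maximal quiet blocks of size $b$ satisfies
$$
n_b\lesssim\min\big(b^2,\ t^{-2/3},\ (b\varepsilon)^{-1}\big). \tag{8}
$$

*The contribution of one block.* Let $I(b,j)$ be quiet, with $b>1$ and $\rho=b\varepsilon$. Let $\Delta$ be the decrease of the profile $\varphi$ between the endpoints of $T=((j-2)\rho,(j+2)\rho)$. Then
$$
\Delta\le g_{j-2}(\rho)-g_{j+3}(\rho)\lesssim t/\sqrt{V_j(\rho)} .
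$$
For $l\in I(b,j)$, we have $V_l(\varepsilon)\asymp V_j(\rho)/b$ and
$$
0\le g_l(\varepsilon)-g_{l+1}(\varepsilon)\le\varphi((l-1)\varepsilon)-\varphi((l+1)\varepsilon). \tag{9}
$$
The right-hand sides of (9) sum to at most $2\Delta$. So the block contributes $\lesssim V_j(\rho)\Delta^2/b\lesssim t^2/b$.

Suppose in addition that $\varphi$ is convex or concave on $T$. The arguments in (9) are at distance at least $\rho$ from the ends of $T$, so each right-hand side is at most $2\Delta/b$. The block then contributes $\lesssim t^2/b^2$. This sharper bound also holds trivially for $b=1$. At each size it applies to all but at most $4K$ of the quiet blocks.

*Summation.* We have shown that, with sums over dyadic $b$,
$$
\frac1{t^2}\sum_le_l(\varepsilon)\lesssim1+\sum_b\frac{n_b}{b^2}+\sum_b\frac{\min(n_b,K)}{b}.
$$
By (8), the first sum is $\lesssim\log(1/t)$. The terms of the second are
$$
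\lesssim\min\Big(b,\ \frac Kb,\ \frac{t^{-2/3}}{b},\ \frac1{b^2\varepsilon}\Big).
$$
Balancing the first entry against each of the others bounds the second sum by constant multiples of $K^{1/2}$, $t^{-1/3}$ and $\varepsilon^{-1/3}$, respectively. ∎

### Upper bounds

In both proofs, $\varepsilon_0$ is the mesh in $(\delta/4,\delta/2]$.

**Proof of Theorem 4.1(i).** The condition on $n$ gives
$$
t^2\le\frac{c_1}{N(\Lambda+\log N)},
$$
where $c_1$ can be made as small as we wish by increasing $C$.

Let $f\in\mathcal F_K$ have $h_f(\delta)\ge1/N$. Suppose that $E(\varepsilon,b)<Ab^2t^2$ for all $\varepsilon\le\varepsilon_0$ and all $b$. Taking $b=1$ shows that $e_j(\varepsilon)\le At^2$ at all these meshes. Lemma A.3 with $u=\sqrt A\,t$, together with Lemma A.4, gives
$$
\frac1N\lesssim\min\big(t^2K^{1/2},\ t^{5/3},\ t^2\delta^{-1/3}\big)+t^2\log(1/t)\lesssim\frac{c_1^{5/6}}{N}.
$$
This is impossible when $c_1$ is small.

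Proposition 3.2 therefore applies, with some $\varepsilon\le\delta/2$, to each of the two samples named in $\mathcal H_1$. With probability at least $1-2\alpha/m\ge1-\alpha$, their regions lie within $3\delta/8$ of their locations, and so are disjoint. ∎

**Proof of Proposition 3.3.** Let $h_f(\delta)\ge1/N$. Apply Lemma A.3 with $u^2=c/(N\log N)$ and $c$ small. It shows that some mesh $\varepsilon\le\varepsilon_0$ has $\sum_je_j(\varepsilon)\ge u^2$. By (5), the indices $j\le n$ contribute at least $u^2/2$.

Build $\mathcal C$ with this mesh only, with $b=1$, and with the fixed weights $w_j=\sqrt{e_j/q_j}$ for $j\le n$, where $0/0=0$. For a sample with $h_f(\delta)<1/N$, use the whole sphere. The proofs of Lemma A.1 and Proposition 3.1 apply unchanged, whatever the true angular functions are, and give the level. Lemma A.2 and the last paragraph of the proof of Proposition 3.2 give the power. ∎

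### Lower bound

**Proof of Theorem 4.1(ii) and (iii).** By decreasing $c$, we may assume that $N$ exceeds any given constant.

If $\delta>1/3$, then $\Lambda\asymp1$. A profile proportional to $1+\lambda\cos r$, $0<\lambda<1$, defines a smooth, positive, strictly increasing member of $\mathcal F_2$ with $h_f(\delta)\asymp\lambda^2$. Choose $\lambda$ so that $h_f(\delta)=1/N$, and use the two-point bound of Section 2. From now on, $\delta\le1/3$.

*Step 1: random staircases.* Let $\Gamma$ be a large constant, and let $N$ be so large that $\Gamma N^{-3/5}\le1/3$. Put
$$
\bar\delta=\max(\delta,\Gamma N^{-3/5}),\quad s=\delta/\bar\delta,\quad J=\min\big(K-2,\lfloor(3\bar\delta)^{-2/3}\rfloor\big),\quad \eta^2=\frac{\Gamma^{5/3}}{NJ\bar\delta}.
$$
Then $s\le1$, $J\ge1$, $J\eta\le1$ and $(\sqrt J+2)\delta\le s/J$.

Divide $[s,2s]$ into $J$ equal intervals. Let $u_1,\dots,u_J$ be independent, with $u_j$ uniform on the central subinterval of length $\sqrt J\,\delta$ of the $j$th interval. Thus $u_j$ stays at distance at least $\delta$ from the ends of that interval. Define
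$$
F_u(r)=\varphi_0^2(r)+\eta\sum_{j=1}^J\mathbf 1\{r\le u_j\}.
$$
If $s=1$, take $\varphi_0\equiv1$. If $s<1$, let $\varphi_0$ equal $1$ on $[0,5s/2]$, decrease linearly to $0$ at $3s$, and vanish afterwards.

Let $f_u(\cos r)$ be $F_u(r)$ divided by its integral over the sphere. That integral is $\asymp s^d$, and $f_u\in\mathcal F_{J+2}\subset\mathcal F_K$.

Fix $\theta$ and $\theta^*$ at angle $\delta$. The sets $B(\theta,u_j)\setminus B(\theta^*,u_j)$ are disjoint. Each has measure $\asymp\delta s^{d-1}$, since it lies in a ring of width $\delta$ and contains a sector of fixed opening of a ring of width $\delta/2$. On each of them, the change of centre alters $\sqrt{F_u}$ by at least $\eta/3$. Hence
$$
h_{f_u}(\delta)\gtrsim J\eta^2\bar\delta=\Gamma^{5/3}/N,
$$
with an implicit constant independent of $\Gamma$. Fix $\Gamma$ so that $h_{f_u}(\delta)\ge2/N$ for every $u$. Then $\sqrt J\gtrsim\Lambda$.

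Give every sample except the second the location $\theta$ and one fixed member of this family. Give the second sample the random angular function $f_u$, with location either $\theta$ or $\theta^*$. This defines one mixture of laws in $\mathcal H_0$ and one mixture of laws in $\mathcal H_1(N,\delta,K)$. Since $\alpha\le1/3$, it suffices to show that their total variation distance is at most $1/4$ when
$$
z=\frac{n}{N\sqrt J}
$$
is below a small constant.

*Step 2: Poissonization.* Replace the second sample by a Poisson process of intensity $\nu F_u$ with respect to $\sigma$, where $\nu=C'ns^{-d}$. For $C'$ large, it has at least $n$ points with probability at least $0.99$. In that case $n$ of them, chosen at random, form an i.i.d. sample with angular function $f_u$. So it is enough to show that the squared Hellinger distance between the two Poisson mixtures is $\lesssim z$ for $z\le1$.

Let $W_j$ be the ring about $\theta$ that corresponds to the $j$th interval. Under either location, the intensity on $W_j$ depends on $u$ only through $u_j$, and the intensity outside these rings does not depend on $u$. Both mixtures are therefore products over these regions, and squared Hellinger distances are subadditive over products.

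Outside the rings, the two intensities agree if $s=1$. If $s<1$, then $\varphi_0$ is $(2/s)$-Lipschitz and $\bar\delta=\Gamma N^{-3/5}$. The squared Hellinger distance between two Poisson laws is at most that between their intensities, so this region contributes
$$
\lesssim\nu(\delta/s)^2s^d\asymp n\bar\delta^2=\Gamma^{5/3}\,n\bar\delta^{1/3}/N\lesssim z .
$$

*Step 3: one ring.* On $W_j$, given $u_j=x$, the two intensities are
$$
\lambda_x=\nu\big(\beta+\eta\mathbf 1_{B(\theta,x)}\big),\qquad \lambda_x^*=\nu\big(\beta+\eta\mathbf 1_{B(\theta^*,x)}\big),
$$
with a constant $\beta\in[1,2]$. Let $L_\lambda$ be the density of the Poisson law of intensity $\lambda$ on $W_j$, relative to the one of unit intensity. Let $x,y,v$ be independent copies of $u_j$, and put $Q=\mathbb E L_{\lambda_x}$ and $Q^*=\mathbb E L_{\lambda_x^*}$.

The formula for Poisson likelihoods gives
$$
\int\frac{L_\lambda L_\mu}{L_{\lambda_v}}=e^{G(\lambda,\mu)},\qquad G(\lambda,\mu)=\int_{W_j}\frac{(\lambda-\lambda_v)(\mu-\lambda_v)}{\lambda_v}\,d\sigma .
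$$
Jensen's inequality gives $1/Q\le\mathbb E(1/L_{\lambda_v})$. The squared Hellinger distance on $W_j$ is therefore at most
$$
\int\frac{(Q-Q^*)^2}{Q}\le\mathbb E\Big[e^{G(\lambda_x,\lambda_y)}-e^{G(\lambda_x^*,\lambda_y)}-e^{G(\lambda_x,\lambda_y^*)}+e^{G(\lambda_x^*,\lambda_y^*)}\Big]. \tag{10}
$$

The four exponents have three properties.

* Their integrands are bounded by $\nu\eta^2$ and are supported in a ring of width $(\sqrt J+2)\delta$. Each exponent is thus $\lesssim n\eta^2\sqrt J\,\bar\delta\asymp z$ in absolute value.
* Moving the centre of one cap changes the integrand on a set of measure $\lesssim\delta s^{d-1}$. The exponents thus differ from each other by $\lesssim z/\sqrt J$.
* If $x,y,v$ are pairwise more than $\delta$ apart, the exponents are equal. Indeed, the three caps are then nested in the order of their radii, whichever centres are used. The integrand vanishes inside the smallest cap and outside the largest. Between consecutive caps it is constant, and neither its value nor the measure of the region depends on the centres.

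The separation in the last item fails with probability $\lesssim1/\sqrt J$. Hence (10) is $\lesssim z/J$. Summing over the $J$ rings completes the proof of (ii).

*Step 4: smooth angular functions.* Extend each $f_u$ by constants outside $[-1,1]$, convolve it with a smooth probability kernel of width $\zeta$, add $\zeta$ times the exponential function, and renormalize. The result is positive, strictly increasing and infinitely differentiable. The $f_u$ are monotone and uniformly bounded, so the new densities converge to the old ones in total variation as $\zeta\to0$, uniformly in $u$. For $\zeta$ small, all of them have $h(\delta)\ge1/N$, and the two mixtures remain at distance less than $1/3$. This proves (iii). ∎

**Proof of Proposition 5.1.** Replace caps by balls, hemispheres by half-spaces and $\sigma$ by Lebesgue measure. Use the meshes $2^i$, $i\in\mathbb Z$, with $M=\infty$.

Then $V_j\asymp\rho^dj^{d-1}$, and $\gamma_j$ does not depend on $\rho$, so (4)–(6) hold. In Lemma A.1, the polynomials become $|x-\theta|^2-l^2\varepsilon^2$ and $|x-\theta^*|^2-l^2\varepsilon^2$. Lemmas A.2 and A.3 hold with the terms involving the antipode omitted. In Lemma A.4, maximal quiet blocks still exist, because every sufficiently large block containing a given index has $j=1$. Only the bound $(b\varepsilon)^{-1}$ in (8) is lost, and with it the term $\varepsilon^{-1/3}$.

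This gives the upper bound for testing. It also gives $\theta\in\mathcal C\subset B(\theta,3\delta/8)$ with probability at least $1-\alpha$, so any point of $\mathcal C$ is an estimator with the stated accuracy.

For the lower bound, take $\bar\delta=\Gamma N^{-3/5}$ and $s=\delta/\bar\delta$, and always use the compactly supported $\varphi_0$. Steps 1–3 are otherwise unchanged. An estimator with error less than $\delta/2$ would distinguish the two mixtures, so the bound also applies to estimation. ∎

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. Conference on Learning Theory*.

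Hallin, M., Liu, H. and Verdebout, T. (2024). Nonparametric measure-transportation-based methods for directional data. *J. Roy. Statist. Soc. B* 86. arXiv:2212.10345.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. Conference on Learning Theory*.

Ley, C., Swan, Y. and Verdebout, T. (2012). Efficient ANOVA for directional data. arXiv:1205.4259.

Mardia, K. V. and Jupp, P. E. (2000). *Directional Statistics*. Wiley.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proc. Conference on Learning Theory*.

Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 29–35.

Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: a Le Cam perspective on hypothesis testing near singularities. *Ann. Statist.* 45. arXiv:1512.04594.

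Paindaveine, D. and Verdebout, T. (2020). Inference for spherical location under high concentration. *Ann. Statist.* 48. arXiv:1901.00359.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 573–577.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* 1, 187–195.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

Watson, G. S. (1983). *Statistics on Spheres*. Wiley.
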